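# Generalization in the neural SDE regime: the exact cost of depth for ReLU residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks that discretize an ordinary differential equation generalize at a rate independent of their depth $L$, provided that their parameters are bounded and vary slowly across layers. We determine what becomes of this property for i.i.d. Gaussian weights scaled by $1/\sqrt L$, where the deep limit is a stochastic differential equation. We fix the width, freeze the weights, and train only biases that are bounded and smooth across layers. For smooth activations, the generalization gap on $n$ samples remains $O(n^{-1/2})$. For the ReLU, once the bound on the biases exceeds a constant, the gap on noisy labels is of exact order $\min(1,L^{3/4}/\sqrt n)$ for every input distribution with a bounded density. No finite amount of smoothness changes this rate. The network interpolates order $L^{3/2}$ arbitrary labels, which is far more than its number of parameters and is optimal even if all weights are trained.

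## 1 Introduction

Marion (2023) studied the statistical complexity of the parameterized ODEs

$$dH_t=\sum_{i=1}^m\theta_i(t)f_i(H_t)\,dt$$

and of the residual networks that discretize them with step $1/L$. His argument has two parts. Bounded Lipschitz parameter paths have covering numbers that do not grow with the depth, and the output is a Lipschitz function of the parameters. Together, these facts give a depth-independent generalization bound for any Lipschitz activation.

This theory requires weights that are correlated across layers. For the usual i.i.d. initialization, the scaling with a non-trivial deep limit is $1/\sqrt L$, and the limit is a neural SDE (Peluchetti and Favaro, 2020; Marion et al., 2022; Hayou, 2023). The same scaling is used to transfer hyperparameters across depths (Yang et al., 2024). Marion (2023) closes by asking for an extension of his results to this regime.

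We answer the question for the network

$$H_0=x,\qquad H_k=H_{k-1}+\frac1{\sqrt L}W_k\,\sigma(H_{k-1})+\frac1L b_k,\qquad F_b(x)=H_L. \tag{1}$$

The matrices $W_k\in\mathbb R^{d\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and are drawn once and frozen. Only the biases $b_k\in\mathbb R^d$ are trained. Equation (1) is the Euler scheme of $dH_t=dB_t\,\sigma(H_t)+b(t)\,dt$, where $B$ is a matrix Brownian motion.

This case looks favorable. The coefficients are Lipschitz, the parameters enter additively, and we may require them to be as smooth in depth as we like. However, training takes place after the weights are drawn, so the drift can anticipate the noise.

With the ReLU, this matters. The noise vanishes on the negative orthant, so a drift can shelter the data there and expose it only to those Brownian increments that contract it. The smaller the data cloud, the cheaper it is to move. A bounded smooth drift can therefore shrink the cloud to a microscopic size. At that size, tiny biases switch individual neurons on and off, and the random layers can be programmed. The result of the computation is then magnified by the same mechanism.

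**Contributions.** Our main result is that, for the ReLU, the generalization gap of (1) is of exact order $\min(1,L^{3/4}/\sqrt n)$, with no logarithmic factor (Theorem 1). Depth-independent bounds thus fail in the neural SDE regime, even though the parameter class has depth-independent covering numbers. We also show that the network interpolates any labels on any $cL^{3/2}$ mildly separated inputs (Theorem 2). Two upper bounds complete the picture. Smooth activations do satisfy a depth-independent bound (Proposition 1), and training all the weights of the ReLU network does not increase the order of the gap (Proposition 2).

**Organization of the paper.** Section 2 reviews earlier work. Section 3 sets up the problem and gives the upper bounds. Section 4 states the lower bounds and compares them with known results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related work

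**Generalization in the deep limit.** Besides Marion (2023), bounds that survive the deep limit are given by Frei et al. (2019), Chen et al. (2024), Hanson and Raginsky (2024), and Huang et al. (2026). They concern residual branches of order $1/L$ or the limiting ODE. In that setting the product of the layers' Lipschitz constants stays bounded, whereas for (1) it grows exponentially in $\sqrt L$.

**Rough weights.** Cohen et al. (2021) observed that trained weights can remain rough in depth. Bayer et al. (2023) use rough paths to prove depth-uniform stability for Brownian-like weights, assuming vector fields with three bounded derivatives. Davie (2008) showed that uniqueness for rough differential equations can fail for less regular vector fields. Our Proposition 1 uses the classical method of removing the noise by a stochastic flow (Ocone and Pardoux, 1989; Kunita, 1990).

**Memorization and bias-only training.** Vardi et al. (2022) show that narrow ReLU networks with freely chosen weights memorize about $L^2$ points. Like them, we store blocks of labels in real numbers and recover them by bit extraction (Siegelmann and Sontag, 1995; Bartlett et al., 1998). Williams et al. (2025) prove that very wide random networks with trained biases are universal, by using the biases to mask neurons. We also mask neurons, but at fixed width and under constraints that make this impossible layer by layer at the scale of the data.

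Our construction also adapts the analysis of random subset sums by Lueker (1998), which Pensia et al. (2020) brought to neural networks. It borrows uncomputation from Bennett (1973) and cascaded hashing from retrieval data structures (Carter and Wegman, 1979; Chazelle et al., 2004).

## 3 Generalization bounds in the neural SDE regime

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,\beta)$ is a closed ball, $\mathbb B=B(0,1)\subset\mathbb R^d$, and $\mathbf 1=(1,\dots,1)$. Positive constants $c,C,c_0,c_1,\dots$ depend only on $d$, unless a subscript names a further dependence. The threshold in "for $L$ large" may depend on all fixed parameters, but never on $n$.

### 3.1 Learning procedure

We observe $n$ i.i.d. copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb B\times\mathbb B$, independent of the weights. The loss $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument. With the weights held fixed, let

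$$\mathscr R(b)=\mathbb E\,\ell(F_b(x),y),\qquad \widehat{\mathscr R}_n(b)=\frac1n\sum_{i=1}^n\ell(F_b(x_i),y_i).$$

For an empirical risk minimizer $\widehat b_n$, the generalization gap is

$$\mathrm{Gap}_n=\mathbb E\big[\mathscr R(\widehat b_n)-\widehat{\mathscr R}_n(\widehat b_n)\big].$$

The expectation is over the sample only, so $\mathrm{Gap}_n$ is a function of the weights.

### 3.2 Model and upper bounds

**Model.** Write $\Delta b_k=b_{k+1}-b_k$. For an integer $r\geq0$ and $R>0$, the biases range over

$$\mathcal B(r,R)=\big\{b\in(\mathbb R^d)^L:\ \|\Delta^q b_k\|\leq R L^{-q}\ \text{ for } 0\leq q\leq r,\ 1\leq k\leq L-q\big\}.$$

This is a discrete $C^r$ ball. For $r=1$, it imposes the two constraints of Marion (2023): boundedness, and Lipschitz continuity in depth.

**Statistical analysis.** For smooth activations such as tanh, softplus or GELU, the ODE theory carries over.

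**Proposition 1 (Smooth activations).** *Let $\sigma$ be of class $C^3$ with $\sigma',\sigma'',\sigma'''$ bounded. Let $r\geq1$, $R>0$ and $\delta\in(0,1)$. For $L$ large, with probability at least $1-\delta$ over the weights, every data distribution and every $n$ satisfy*

$$\mathbb E\sup_{b\in\mathcal B(r,R)}|\mathscr R(b)-\widehat{\mathscr R}_n(b)|\leq \frac{C_{\sigma,R,\delta}}{\sqrt n}.$$

From now on, $\sigma(s)=\max(s,0)$. The next bound ignores the randomness of the weights and the smoothness of the biases.

**Proposition 2 (ReLU, all parameters trained).** *Consider all networks (1) with $\frac1L\sum_k\|W_k\|\leq R$ and $\max_k\|b_k\|\leq R$. For $\varepsilon\in(0,1)$, their covering number for the uniform norm on $\mathbb B$ satisfies*

$$\log\mathcal N(\varepsilon)\leq C_R\,L\big(\sqrt L+\log(1/\varepsilon)\big).$$

*Consequently, $\mathbb E\sup|\mathscr R-\widehat{\mathscr R}_n|\leq C_RL^{3/4}/\sqrt n$ over this class.*

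The rest of the paper shows that smooth biases alone attain this crude bound.

## 4 Matching lower bounds for ReLU networks

### 4.1 Construction and main results

We split the layers into three groups. The first shrinks the data, the second computes, and the third magnifies the result. Set

$$\Lambda=L^{1/5},\qquad S=\lceil\log^2L\rceil,\qquad \rho=2^{1-S},\qquad \iota(x)=\rho\,(x-4\cdot\mathbf 1).$$

The map $\iota$ places a microscopic copy of $\mathbb B$ in the negative orthant.

**Proposition 3 (Change of scale by smooth biases).** *Fix $r$ and a sufficiently large constant $A$, and let $L$ be large. There is a deterministic $L'\leq L/4$, and a choice of biases for the first $L'$ and last $L'$ layers that depends only on their weights, with the following properties.*

*Extended by zero, these biases belong to $\mathcal B(r,C_rA^{2r+2})$. Let $\Gamma_{\rm in}$ and $\Gamma_{\rm out}$ be the maps computed by the two groups, and set $\Psi=\iota^{-1}\circ\Gamma_{\rm in}$ and $\Xi=\Gamma_{\rm out}\circ\iota$. There is an event $E$, determined by these layers and of probability at least $1-C/A$, such that:*

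1. *On $E$, $\Psi(\mathbb B)\subset\mathbb B$.*
2. *On $E$, $\Xi(\mathbb B)\supset\mathbb B$ and $\Xi$ is $e^{C\sqrt L/A}$-Lipschitz.*
3. *For all $x,x'$, $\ \mathbb P\big(E\cap\{\|\Psi(x)-\Psi(x')\|<e^{-\Lambda}\|x-x'\|\}\big)\leq e^{-L^{1/3}}$.*

To describe what the middle layers can do, we define a *program* as a finite sequence of instructions of two types.

- A *gate* is a map $x\mapsto x+v\,\sigma(x_j-\tau)+w$ or $x\mapsto x+v\,x_j+w$, where $\|v\|\leq1/2$, $\tau\in\mathbb R$ and $w\in\mathbb R^d$.
- A *table* has a size $M$, a step $\lambda>0$, and contents $a_1,\dots,a_M\in B(0,1/L)$. It stands for a map $x\mapsto x+\Phi(x_j)$, where $\Phi:\mathbb R\to\mathbb R^d$ is $1$-Lipschitz, $\Phi(0)=0$, and $\Phi(\lambda i)=\lambda a_i$ for $1\leq i\leq M$.

A *completion* of the program is a choice of such a $\Phi$ for each table. Every completed instruction is $2$-Lipschitz. The *trajectory* of $x$ is the sequence of its successive images.

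**Proposition 4 (Random layers simulate programs).** *There is $c_0>0$ with the following property. Fix a program of at most $c_0\sqrt L$ instructions, whose tables satisfy $\lambda M\leq1$ and have total size at most $c_0L$. Leave the contents unspecified, and fix a block of at least $L/2$ consecutive layers.*

*With probability $1-o(1)$, uniformly in the program, the following holds for all contents. There are a completion $P$, and biases of norm at most $CL\rho$, such that the map $\Gamma$ computed by the block satisfies*

$$\|\iota^{-1}\circ\Gamma\circ\iota(x)-P(x)\|\leq e^{-c_0\sqrt L}$$

*for every $x\in\mathbb B$ whose trajectory under $P$ stays in $2\mathbb B$.*

On average, a gate costs $O(\sqrt L)$ layers and a table entry costs $O(1)$ layers. We can thus store order $L$ numbers and read order $\sqrt L$ bits from each, which explains the exponent $3/2$.

The bits are addressed by hashing. Given $a\in[1,2]^d$, $\theta_l\in[0,e^{4\Lambda}]$ and $\varphi_l\in[0,1]$ for $1\leq l\leq\nu$, define on $\mathbb B$

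$$t(x)=\langle a,x\rangle+2\sqrt d,\qquad h_l(x)=\lfloor\theta_lt(x)+\varphi_l\rfloor \bmod 8^l. \tag{2}$$

Call $x$ *regular* if all the numbers $\theta_lt(x)+\varphi_l$ have fractional part at most $1-L^{-2}$.

**Proposition 5 (A look-up program).** *Let $d\geq6$. There is $c_1\in(0,c_0]$ such that the following holds for $L$ large and $\nu=\lfloor\log_2(c_1\sqrt L)\rfloor$. For any parameters in (2) and any distinct $p_0,p_1\in\mathbb B$, there is a program that meets the assumptions of Proposition 4 and has the following property.*

*For all functions $f_l:\{0,\dots,8^l-1\}\to\{0,1\}$, $1\leq l\leq\nu$, there are contents such that, under any completion, the trajectory of every regular $x\in\mathbb B$ stays in $2\mathbb B$ and ends within $e^{-c_1\sqrt L}$ of $p_{f(x)}$, where*

$$f(x)=\sum_{l=1}^\nu f_l(h_l(x))\bmod 2.$$

Call a distribution $\mu$ on $\mathbb B$ *diffuse* if, for some $\gamma>0$, two independent samples satisfy $\mathbb P(\|x-x'\|\leq\varepsilon)=O(\varepsilon^\gamma)$. Any bounded density on $\mathbb B$, or on a segment, has this property. In the *noisy problem* associated with $\mu$, we have $x\sim\mu$, the label $y$ is uniform on $\{\pm e_1\}$ and independent of $x$, and

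$$\ell(z,y)=\tfrac12|\mathrm{clip}(z_1)-\mathrm{clip}(y_1)|,\qquad \mathrm{clip}(s)=\max(-1,\min(1,2s)).$$

**Theorem 1 (Exact order of the generalization gap).** *Let $d\geq6$, $r\geq0$ and $\delta\in(0,1)$. There is $R_0=R_0(d,r,\delta)$ with the following property. Let $R\geq R_0$, let $\mu$ be diffuse, and consider empirical risk minimization over $\mathcal B(r,R)$ for the noisy problem. For $L$ large, with probability at least $1-\delta$ over the weights, for all $n\geq1$,*

$$c\,\min\Big(1,\frac{L^{3/4}}{\sqrt n}\Big)\ \leq\ \mathrm{Gap}_n\ \leq\ C_R\,\min\Big(1,\frac{L^{3/4}}{\sqrt n}\Big).$$

The data distribution is fixed in advance: it depends on neither the weights, the depth, nor the sample size. In the range $n\leq cL^{3/2}$, overfitting is complete.

**Theorem 2 (Interpolation).** *Let $d,r,\delta,R_0$ be as in Theorem 1, and let $L$ be large. Let $x_1,\dots,x_n\in\mathbb B$ have pairwise distances at least $e^{-L^{1/5}}$, with $n\leq cL^{3/2}$. With probability at least $1-\delta$ over the weights, for every $y\in\{\pm e_1\}^n$ there is $b^y\in\mathcal B(r,R_0)$ such that*

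$$\max_i\|F_{b^y}(x_i)-y_i\|\leq e^{-c\sqrt L}.$$

*Moreover, $\max_k\|b_k^y-b_k^{y'}\|\leq e^{-(\log L)^2/2}$ for all $y,y'$.*

Proposition 2 with $\varepsilon=1/4$ shows that the order $L^{3/2}$ is optimal, even if all the weights are trained within a bounded set.

### 4.2 Comparison with other bounds

**Norm-based and VC bounds.** At the scaling (1), the constant in Theorem 2 of Marion (2023) and the product of spectral norms of Bartlett et al. (2017) are at least exponential in $\sqrt L$. The pseudodimension bound of Bartlett et al. (2019) gives $L/\sqrt n$, up to logarithms. Theorem 1 identifies the true exponent as $3/4$. It also shows that controlling the differences between successive trained parameters, to any fixed order, does not lower this exponent.

**Distance from initialization.** Write the residual branch in the usual form $L^{-1/2}(W_k\sigma(H_{k-1})+\beta_k)$, with $\beta_k$ initialized at zero. The networks of Theorem 2 then lie within Euclidean distance $R_0$ of their initialization, all parameters taken together. This distance is a standard complexity measure (Dziugaite and Roy, 2017), but it cannot control generalization uniformly in depth. By homogeneity, Theorem 2 holds for any radius $R>0$ once inputs and labels are multiplied by $R/R_0$.

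**Stability estimates.** In Theorem 2, biases that differ by less than any power of $1/L$ produce opposite outputs. The map $b\mapsto F_b(x)$ therefore has no modulus of continuity uniform in $L$. In particular, the depth-uniform stability of Bayer et al. (2023) does not extend to the ReLU.

## 5 Conclusion

In the ODE regime, Lipschitz continuity of the activation suffices for depth-independent generalization. In the SDE regime, smooth activations retain this property, while the ReLU pays a factor of exact order $L^{3/4}$.

Our lower bounds concern empirical risk minimization at fixed width, and we have not tracked how the constants depend on $d$. We do not claim that gradient descent finds the biases constructed here. Whether it exploits the dead zone in some weaker way remains open, as does the least regularity of $\sigma$ under which Proposition 1 holds.

# Appendix

## A Proofs

We write $\alpha=L^{-1/2}$ and $|Z|_p=(\mathbb E\|Z\|^p)^{1/p}$, and use two standard facts.

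First, let $X_k=X_{k-1}+\alpha\xi_k+\alpha^2\zeta_k$, where the $\xi_k$ are martingale differences. For $p\geq2$ and $m\leq L$, the Burkholder and Minkowski inequalities give

$$\Big|\max_{k\leq m}\|X_k-X_0\|\Big|_p^2\leq\frac{C_p}L\sum_{k\leq m}\big(|\xi_k|_p^2+|\zeta_k|_p^2\big). \tag{3}$$

Second, for a class of models with uniform covering numbers $\mathcal N(\varepsilon)$, Dudley's inequality gives

$$\mathbb E\sup|\mathscr R-\widehat{\mathscr R}_n|\leq\frac C{\sqrt n}\int_0^1\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon. \tag{4}$$

### A.1 Proof of Proposition 1

Replace $W_k$ by zero whenever $\|W_k\|>\log L$. With probability $1-o(1)$ this changes nothing. The matrices remain independent and centered, with bounded moments, and for $L$ large every layer is a diffeomorphism.

Let $\phi_k$ be the map computed by the first $k$ layers with zero biases. Set $V_k=(D\phi_k)^{-1}$ and $\Sigma_k=\mathrm{diag}\,\sigma'(\phi_k)$. Then

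$$D\phi_k=(I+\alpha W_k\Sigma_{k-1})D\phi_{k-1},\qquad V_k=V_{k-1}\big(I-\alpha W_k\Sigma_{k-1}+O(\alpha^2\|W_k\|^2)\big).$$

The derivatives $D^2\phi_k$ and $D^3\phi_k$ satisfy the first recursion with an additional term. This term is $\alpha W_k$ times a polynomial, with bounded coefficients, in the lower derivatives of $\phi_{k-1}$. Apply (3) and the discrete Grönwall inequality to each derivative in turn, and to $V_k$. Since $DV_k$ and $D^2V_k$ are polynomials in these quantities, all moments of

$$Z(x)=\max_k\big(\|D\phi_k\|+\|D^2\phi_k\|+\|V_k\|+\|DV_k\|+\|D^2V_k\|\big)(x)$$

are bounded uniformly in $x$ and $L$.

Take $p=2d$. The variable $\int Z(x)^p(1+\|x\|)^{-p}dx$ has bounded expectation. By Markov's inequality, and Morrey's inequality on unit balls, with probability at least $1-\delta/2$,

$$\|D\phi_k(x)\|+\|V_k(x)\|+\|DV_k(x)\|\leq C_{\sigma,\delta}(1+\|x\|)\quad\text{for all }k,x.$$

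Let $Y_0=x$, and let $\dot Y_t=V_k(Y_t)b_k$ on $[(k-1)/L,k/L]$. On this interval $\frac d{dt}\phi_k(Y_t)=b_k$, so $H_k=\phi_k(Y_{k/L})$ by induction. Linear growth keeps $Y$ in a ball whose radius is independent of $L$. On that ball, the $V_k$ are uniformly bounded, and the $V_k$ and $\phi_L$ are uniformly Lipschitz. Grönwall's inequality yields

$$\sup_{x\in\mathbb B}\|F_b(x)-F_{\tilde b}(x)\|\leq C_{\sigma,R,\delta}\max_k\|b_k-\tilde b_k\|.$$

By linear interpolation, $\mathcal B(1,R)$ embeds isometrically in a class of bounded Lipschitz functions on $[0,1]$. The logarithm of its covering number is therefore at most $C_R/\varepsilon$ (Kolmogorov and Tikhomirov, 1959). We conclude by (4). ∎

### A.2 Proof of Proposition 2

Any block of consecutive layers has Lipschitz constant at most $\prod_k(1+\alpha\|W_k\|)\leq e^{R\sqrt L}$. Similarly, $\|H_k\|\leq(1+R)e^{R\sqrt L}$. Changing the layers one at a time shows that two networks of the class differ on $\mathbb B$ by at most

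$$e^{C_R\sqrt L}\max_k\big(\|W_k-\tilde W_k\|+\|b_k-\tilde b_k\|\big).$$

The parameters lie in a cube of side $2RL$ in dimension $(d^2+d)L$. Partition it into cells of side $c\varepsilon e^{-C_R\sqrt L}$, and pick one admissible parameter in each cell that contains one. This gives the covering bound, and (4) gives the second claim. ∎

### A.3 Proof of Proposition 3

**Moves.** Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A *move by $w$ over $m$ layers* is a block of $m$ layers with biases

$$b_k=Lw\big(\psi(k/m)-\psi((k-1)/m)\big).$$

This formula vanishes outside $1\leq k\leq m$. For all $k\in\mathbb Z$, it satisfies

$$L^q\|\Delta^qb_k\|\leq C_q\|w\|(L/m)^{q+1}. \tag{5}$$

We claim that, if $\|w\|\leq12\sqrt d$, the map $\Gamma$ computed by the move satisfies

$$\mathbb E\sup_{\|x\|\leq12\sqrt d}\|\Gamma(x)-x-w\|\leq C\sqrt{m/L}. \tag{6}$$

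Indeed, the error equals $e(x)=\alpha\sum_{k\leq m}W_k\sigma(H_{k-1}(x))$. With $p=2d$, inequality (3) and Grönwall's inequality give $|H_k(0)|_p\leq C$ and $|H_k(x)-H_k(x')|_p\leq C\|x-x'\|$. A second application of (3) gives

$$|e(0)|_p\leq C\sqrt{m/L},\qquad |e(x)-e(x')|_p\leq C\sqrt{m/L}\,\|x-x'\|.$$

Since $p>d$, Kolmogorov's continuity criterion implies (6).

**Trials.** Fix a sign $\pm$, a small constant $\kappa\in(0,1)$, and $m\geq1/\kappa$. Put $T=m/L$. A *trial* consists of three consecutive parts:

- a move by $8\cdot\mathbf 1$ over $\lceil\kappa m\rceil$ layers;
- $m$ layers with zero biases;
- a move by $-(8\pm4\sqrt T)\mathbf 1$ over $\lceil\kappa m\rceil$ layers.

It *succeeds* if its map $\Gamma$ satisfies

$$\big\|\Gamma(x-4\cdot\mathbf 1)+4\cdot\mathbf 1-(1\pm\sqrt T)x\big\|\leq\sqrt T/4\quad\text{for all }x\in\mathbb B. \tag{7}$$

We show that, if $\kappa$ and $T$ are small enough in terms of $d$, a trial succeeds with probability at least a constant $\pi_0>0$.

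For the middle part, let $\Pi_k=(I+\alpha W_k)\cdots(I+\alpha W_1)$ and $Z=\alpha\sum_{k\leq m}W_k$. By (3),

$$\mathbb E\max_{k\leq m}\|\Pi_k-I\|^2\leq CT,\qquad\mathbb E\|\Pi_m-I-Z\|^2\leq CT^2.$$

Set $\eta=1/(60\sqrt d)$. Since $Z/\sqrt T$ has the law of $W_1$, the event $\|Z\mp\sqrt TI\|\leq\eta\sqrt T$ has a probability $2\pi_0>0$ that depends only on $d$. By Markov's inequality and (6), the following hold outside an event of probability $C(T+\sqrt\kappa)\leq\pi_0$:

- $\max_k\|\Pi_k-I\|\leq\eta$;
- $\|\Pi_m-I-Z\|\leq\eta\sqrt T$;
- both moves have uniform error at most $\eta\sqrt T$.

Suppose that all these events occur. After the first move, the state $y$ has norm at most $6\sqrt d$ and all its coordinates are at least $2$. As $\|\Pi_ky-y\|\leq1/10$, the state stays in the positive orthant, so the middle part maps $y$ to $\Pi_my$. The total error in (7) is at most $(2+12\sqrt d+1)\eta\sqrt T\leq\sqrt T/4$, and the trial succeeds.

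Let $\beta\in[1/2,1]$. A successful trial with sign $-$ maps $B(-4\cdot\mathbf 1,\beta)$ into $B(-4\cdot\mathbf 1,\beta-\sqrt T/4)$. With sign $+$, the image of $B(-4\cdot\mathbf 1,\beta)$ contains $B(-4\cdot\mathbf 1,\beta+\sqrt T/4)$. The second statement follows from the fact that, for continuous $G$,

$$\sup_{\|x\|\leq\beta}\|G(x)-\lambda x\|\leq\epsilon\quad\Longrightarrow\quad G(B(0,\beta))\supset B(0,\lambda\beta-\epsilon). \tag{8}$$

To prove (8), apply Brouwer's theorem to $x\mapsto x+(y-G(x))/\lambda$ for each target $y$.

We give a trial its biases only if it succeeds. Otherwise we set them to zero, and the block then fixes the negative orthant pointwise. By homogeneity, multiplying the biases of a trial by a positive number rescales all the balls above by that number.

**Stages.** Let $\rho_s=2^{1-s}$ and $K_s=B(-4\rho_s\mathbf 1,\rho_s)$, so that $K_S=\iota(\mathbb B)$. For $0\leq s<S$, put

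$$m_s=\Big\lfloor\frac L{A^2(s+1)^4}\Big\rfloor,\qquad n_s=\Big\lceil\frac{8A(s+1)^2}{\pi_0}\Big\rceil.$$

For $A$ and $L$ large, every $m_s$ meets the requirements of a trial. Among $n_s$ independent trials with $m=m_s$, at least $4A(s+1)^2\geq2\sqrt{L/m_s}$ succeed, except with probability $e^{-A(s+1)^2}$, by Chernoff's bound. That many successes take the radius from $1$ to $1/2$, or from $1/2$ to $1$.

The first group of layers begins with a move by $-8\cdot\mathbf 1$ over $m_0$ layers. By (6), it maps $\mathbb B$ into $K_0$ with probability at least $1-C/A$. Then, for $s=0,\dots,S-1$, we run $n_s$ trials with sign $-$ at scale $\rho_s$, followed by a move by $2\rho_s\mathbf 1$ over $m_s$ layers. The trials map $K_s$ into $B(-4\rho_s\mathbf 1,\rho_s/2)$. This ball stays in the negative orthant during the move, so it is translated exactly onto $K_{s+1}$.

The last group runs through $s=S-1,\dots,0$. At stage $s$, we move by $-2\rho_s\mathbf 1$ over $m_s$ layers, then run $n_s$ trials with sign $+$ at scale $\rho_s$. The image of $K_{s+1}$ then contains $K_s$. We finish with a move by $8\cdot\mathbf 1$ over $m_0$ layers. By (6) and (8), the image of $K_0$ contains $\mathbb B$ with probability at least $1-C/A$.

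Both groups have the same deterministic length

$$L'\leq C\sum_sn_sm_s\leq CL/A\leq L/4.$$

A difference of order $q$ involves at most $q+1$ moves. Hence, by (5),

$$L^q\|\Delta^qb_k\|\leq C_q\sup_{s\geq0}2^{-s}\big(A^2(s+1)^4\big)^{q+1}\leq C_qA^{2q+2}.$$

Let $E$ be the event that the two end moves and all the stages behave as described, that $\|W_k\|\leq\log L$ throughout the first group, and that $\sum_k\|W_k\|\leq2\sqrt dL'$ over the last group. The last two conditions have probability $1-o(1)$, so $\mathbb P(E)\geq1-C/A$. Claims 1 and 2 follow, since $\Xi$ has Lipschitz constant at most $\exp(2\sqrt d\,\alpha L')$.

**Separation.** There are at most $CAS^3$ trials in the first group. Its biases therefore belong to a deterministic set of at most $2^{CAS^3}$ sequences. Fix one of them, and let $D_k=H_k(x)-H_k(x')$. Projecting on $D_{k-1}$ gives $\|D_k\|\geq(1+\alpha\zeta_k)\|D_{k-1}\|$, where

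$$\zeta_k=\frac{\big\langle D_{k-1},W_k\big(\sigma(H_{k-1}(x))-\sigma(H_{k-1}(x'))\big)\big\rangle}{\|D_{k-1}\|^2},$$

with $\zeta_k=0$ if $D_{k-1}=0$. Given the past, $\zeta_k$ is a centered Gaussian of variance at most $1$. Thus $\alpha\sum_k\zeta_k$ is $1$-sub-Gaussian.

On $E$ we have $|\zeta_k|\leq\log L$, so $\sum_k\log(1+\alpha\zeta_k)\geq\alpha\sum_k\zeta_k-\log^2L$. Since $\iota^{-1}$ increases distances, the probability in claim 3 is at most

$$2^{CAS^3}\exp\big(-(\Lambda-\log^2L)^2/2\big)\leq e^{-L^{1/3}}.\qquad∎$$

### A.4 Proof of Proposition 4

**Selecting neurons.** Consider a recursion started from $X_0\in\mathbb B$, in which each layer is either *idle*, meaning $X_k=X_{k-1}+w_k$, or *active* with an index $j$ and a threshold $\tau$, meaning

$$X_k=X_{k-1}+\alpha g_k\,\sigma(X_{k-1,j}-\tau)+w_k,\qquad g_k=W_ke_j. \tag{9}$$

Suppose that the first layer is idle, and that all states of interest, thresholds and translations have norm at most $8$. Define offsets $\vartheta_k\in\mathbb R^d$ as follows. The initial and final offsets equal $4\cdot\mathbf 1$. Otherwise, all entries of $\vartheta_{k-1}$ equal $8$, except that entry $j$ equals $\tau$ when layer $k$ is active. Then

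$$H_k=\rho(X_k-\vartheta_k),\qquad b_k=L\rho\,(w_k+\vartheta_{k-1}-\vartheta_k)$$

satisfy (1), and $\|b_k\|\leq CL\rho$. It therefore suffices to simulate the program by such a recursion.

**One gate.** Fix $j$, $\tau$ and $\|v\|\leq1/2$, and let $\Omega=B(e_j,3/4)$. Suppose that the current state is $X=x+(y-e_j)\sigma(x_j-\tau)$ for some $y\in\Omega$. Since $y_j>0$, we have $\sigma(X_j-\tau)=y_j\sigma(x_j-\tau)$. An active layer with vector $g$ thus preserves this form, and replaces $y$ by

$$G_gy=y+\alpha y_jg.$$

We claim that there is $c_2>0$ with the following property. With probability at least a constant $\pi_1>0$, some subset of $\lceil C\sqrt L\rceil$ fresh layers takes $y=e_j$ to within $\varepsilon=e^{-c_2\sqrt L}$ of $e_j+v$, without leaving $\Omega$.

We will use the fact that, for $y\in\Omega$, the density of $G_gy$ is at most $C\alpha^{-d}$ everywhere and at least $c\alpha^{-d}$ on $B(y,3\alpha)$.

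Reveal the last $m=\lfloor\sqrt L/20\rfloor$ layers in reverse order. Start from $U_0=B(e_j+v,\varepsilon)$. If the revealed vector $g$ has norm at most $1$, set $U_{s+1}=U_s\cup G_g^{-1}U_s$. Otherwise set $U_{s+1}=U_s$. When $\|g\|\leq1$, the map $G_g^{-1}$ moves points of $\Omega$ by at most $2\alpha$, so $U_m\subset B(e_j,2/3)$. Every point of $U_m$ is brought into $U_0$ by a subset of these layers, and stays in $U_m$ along the way.

Call a set $U$ *rich* if some $y^*\in U$ satisfies $\mathbb P(G_gy^*\in U\mid\|g\|\leq1)\geq1/8$. Supersets of rich sets are rich. If $U_s$ is not rich, Fubini's theorem gives

$$\mathbb E\big[\mathrm{vol}(U_s\cap G_g^{-1}U_s)\ \big|\ \|g\|\leq1\big]\leq\mathrm{vol}(U_s)/8.$$

Also, $\det G_g=1+\alpha g_j$, so $\mathrm{vol}(G_g^{-1}U_s)\geq\frac34\mathrm{vol}(U_s)$ when $\|g\|\leq1$. Let $\pi=\frac12\mathbb P(\|g\|\leq1)$. By Markov's inequality, if $U_s$ is not rich, then $\mathrm{vol}(U_{s+1})\geq\frac32\mathrm{vol}(U_s)$ with conditional probability at least $\pi$.

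The number of steps at which either $U_s$ is rich or the volume grows by this factor thus dominates a binomial variable with parameters $(m,\pi)$. It is at least $\pi m/2$ with probability at least $1/2$. In that case $U_m$ is rich. Otherwise no $U_s$ would be rich, and $U_m\subset B(e_j,2/3)$ would force $(3/2)^{\pi m/2}\varepsilon^d\leq1$, which is false for $c_2$ small.

Condition on a rich $U_m$, with witness $y^*$. For $\|g\|\leq1$, we have $G_gy^*\in B(y^*,2\alpha)$. The upper density bound then gives $\mathrm{vol}(U_m\cap B(y^*,2\alpha))\geq c\alpha^d$. By the lower density bound, one fresh layer sends any given point of $B(y^*,\alpha)$ into $U_m$ with probability at least $c$.

It remains to reach $B(y^*,\alpha)$ with the earlier layers. Mark at most $\sqrt L$ points on the segment from $e_j$ to $y^*$, including its ends, with spacing at most $\alpha$. If $y$ is within $\alpha$ of a mark, the next layer brings it within $\alpha$ of the next mark with probability at least $c$. Activate the layer exactly when it does. With probability at least $1/2$, we arrive within $C\sqrt L$ layers, without leaving $\Omega$. This proves the claim.

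**One table.** Let $u_1,u_2,\dots$ run periodically through the $2d$ vectors $\pm e_i$, and set $s_0=0$. Given $s_{l-1}$, we accept the next layer if the vector

$$s_l=s_{l-1}+\alpha(1+s_{l-1,j})\,g$$

is within $\alpha/(2\sqrt d)$ of $\alpha u_l$. Otherwise the layer is idle and we try the following one. Each layer is accepted with conditional probability at least $c$. We stop after $2dM$ acceptances. This selection does not depend on the contents, and $\|s_l\|\leq2\alpha$ for all $l$.

For any knots $0=t_1\leq\dots\leq t_{2dM+1}=\lambda M$, define

$$\Phi^{(l)}(t)=\sum_{i\leq l}(s_i-s_{i-1})\,\sigma(t-t_i).$$

Suppose that the state is $x+\Phi^{(l-1)}(x_j)$. Its $j$-th coordinate is an increasing function of $x_j$, with slope $1+s_{l-1,j}$ beyond $t_l$. Activate the $l$-th accepted layer with threshold $t_l+\Phi_j^{(l-1)}(t_l)$. By (9), the new state is exactly $x+\Phi^{(l)}(x_j)$. We end with a $1$-Lipschitz function $\Phi$ that has slope $s_l$ on $[t_l,t_{l+1}]$ and satisfies $\Phi(0)=0$.

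For a unit vector $\xi$ and any $2d$ consecutive slopes, we have

$$\max_l\langle\xi,s_l\rangle\geq\alpha\|\xi\|_\infty-\frac\alpha{2\sqrt d}\geq\frac\alpha{2\sqrt d}\geq\frac2L.$$

The convex hull of these slopes therefore contains $a_i-a_{i-1}$, where $a_0=0$. Let the $i$-th group of $2d$ intervals partition $[\lambda(i-1),\lambda i]$ in the proportions of the corresponding convex combination. Then $\Phi(\lambda i)=\lambda a_i$ for all $i$, so a completion of the table is computed exactly.

**The whole program.** Leave the first layer idle and treat the instructions in order. For a gate, try successive blocks of $\lceil C\sqrt L\rceil$ layers until one works, leaving the others idle, and add the translation at the last layer of that block. By Chernoff's bound, the total number of layers used is at most $Cc_0L$ with probability $1-o(1)$, where $C$ does not depend on $c_0$. This is less than $L/2$ for $c_0$ small. The remaining layers are idle.

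On $3\mathbb B$, every gate coincides with a gate $x+v\sigma(x_j-\tau)+w$ with $|\tau|\leq3$, and we simulate that version. We may assume that some trajectory stays in $2\mathbb B$, which forces $\|w\|\leq7$. Along any such trajectory, the simulation error satisfies $\epsilon_l\leq2\epsilon_{l-1}+6\varepsilon$ as long as $\epsilon_{l-1}\leq1$. Taking $c_0\leq c_2/3$ gives

$$\epsilon_l\leq6\cdot2^{c_0\sqrt L}\varepsilon\leq e^{-c_0\sqrt L}.$$

In particular, the simulated states lie in $3\mathbb B$ between instructions. They lie in $8\mathbb B$ during an instruction, and the thresholds used by tables are at most $2$. The first step of the proof therefore applies. ∎

### A.5 Proof of Proposition 5

We first build a program with tables of step $1$, ignoring the constraints on trajectories and on $\lambda M$. We rescale it at the end.

**Operations.** For $\lambda>0$, the scaling $x_j\leftarrow\lambda x_j$ is a product of $O(1+|\log\lambda|)$ equal gates.

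For $i\neq j$, the update $x_i\mathrel{+}=\lambda\sigma(x_j-\tau)$ is a gate if $|\lambda|\leq1/2$. Otherwise, divide $x_i$ by $2|\lambda|$, add $\pm\frac12\sigma(x_j-\tau)$, and scale back. The same works for $x_i\mathrel{+}=\lambda x_j$. Hence, if $\omega$ is continuous and piecewise affine, with $q$ breakpoints and slopes bounded by $\lambda\geq2$, the update $x_i\mathrel{+}=\omega(x_j)$ costs $O((q+1)\log\lambda)$ gates.

Each of these operations has an exact inverse of the same cost.

Let $w=p_1-p_0$. Name six distinct coordinates $\mathsf t,\mathsf o,\mathsf z,\mathsf u,\mathsf{row},\mathsf{col}$, choosing $\mathsf z$ so that $|w_{\mathsf z}|=\|w\|_\infty$. Set $Q=\lceil7\Lambda\rceil$, so that $0\leq\theta_lt(x)+\varphi_l<2^Q$ on $\mathbb B$. We use three piecewise affine functions:

- $\chi$ is the ramp equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[1,\infty)$;
- $\chi_q$ is the ramp equal to $0$ on $(-\infty,2^q-L^{-2}]$ and to $1$ on $[2^q,\infty)$;
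- $\mathrm{hat}(s)=\max(0,1-2|s|)$.

If $u\in[0,4/3]$ and $\epsilon\in\{0,1\}$, then $u'=u/4+\epsilon$ lies in $[0,4/3]$ and $\chi(u')=\epsilon$. The register $\mathsf u$ thus acts as a stack whose top bit is read by $\chi$.

**One look-up.** Let $x$ be regular. Suppose that $\mathsf t=t(x)$, and that all coordinates other than $\mathsf t$ and $\mathsf o$ vanish. The following four steps add $f_l(h_l(x))$ to $\mathsf o$ and change nothing else.

*(a) Compute the address.* Do $\mathsf z\mathrel{+}=\theta_l\mathsf t+\varphi_l$. For $q=Q-1,\dots,0$, do

$$\mathsf u\leftarrow\mathsf u/4,\qquad\mathsf u\mathrel{+}=\chi_q(\mathsf z),\qquad\mathsf z\mathrel{-}=2^q\chi(\mathsf u),$$

followed by $\mathsf{row}\mathrel{+}=2^q\chi(\mathsf u)$ if $q<2l$, or by $\mathsf{col}\mathrel{+}=2^{q-2l}\chi(\mathsf u)$ if $2l\leq q<3l$.

The fractional part of $\mathsf z$ never changes in this loop. By regularity, $\chi_q(\mathsf z)$ is therefore the binary digit of weight $2^q$ of $\lfloor\theta_lt(x)+\varphi_l\rfloor$. Undo all the operations on $\mathsf z$ and $\mathsf u$ in reverse order, and add $1$ to $\mathsf{row}$. Now $\mathsf z=\mathsf u=0$ and

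$$h_l(x)=\mathsf{row}-1+4^l\,\mathsf{col},\qquad 1\leq\mathsf{row}\leq4^l,\quad0\leq\mathsf{col}<2^l.$$

*(b) Load a row.* Apply a table of size $4^l$ that reads $\mathsf{row}$ and has contents

$$a_i=\frac1{2L}\sum_{k=0}^{2^l-1}4^{-k}f_l(i-1+4^lk)\;e_{\mathsf z}.$$

These vectors have norm at most $1/L$. Then do $\mathsf z\leftarrow2L\mathsf z$.

*(c) Extract a bit.* For $k=0,\dots,2^l-1$, do

$$\mathsf u\leftarrow\mathsf u/4,\qquad\mathsf u\mathrel{+}=\chi(\mathsf z),\qquad\mathsf z\mathrel{-}=\chi(\mathsf u),\qquad\mathsf z\leftarrow4\mathsf z,$$

$$\mathsf{col}\mathrel{+}=\tfrac12\chi(\mathsf u),\qquad\mathsf o\mathrel{+}=\mathrm{hat}\big(\mathsf{col}-k-\tfrac12\big),\qquad\mathsf{col}\mathrel{-}=\tfrac12\chi(\mathsf u).$$

The first line moves the $k$-th stored bit to the top of the stack. The second adds $1$ to $\mathsf o$ if that bit is $1$ and $\mathsf{col}=k$, and adds $0$ otherwise.

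*(d) Clean up.* Undo, in reverse order, all the operations of (a)–(c) except those that write to $\mathsf o$. The table is undone by a table with opposite contents. Since $\mathsf o$ is never read, all other coordinates are restored.

A look-up uses $O(Q^2+2^l)$ instructions and two tables of size $4^l$. Only the contents depend on $f_l$.

**Assembly.** To *erase* a coordinate is to multiply it by $2^{-J}$, for an integer $J$ chosen below. The program has three phases.

1. Replace $\mathsf t$ by $t(x)$ and erase all other coordinates.
2. Run the look-ups for $l=1,\dots,\nu$. Then do $\mathsf z\mathrel{+}=w_{\mathsf z}\,\mathrm{par}(\mathsf o)$, where $\mathrm{par}$ interpolates the parity function linearly on $\{0,\dots,\nu\}$ and is constant on each side of $[0,\nu]$.
3. Erase each coordinate $x_i$ other than $\mathsf z$, and add $(w_i/w_{\mathsf z})\mathsf z$ to it. Translate by $p_0$.

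With exact erasures, the output would be $p_0+f(x)w=p_{f(x)}$.

Since $\nu Q^2=o(\sqrt L)$, phase 2 has $N_1\leq Cc_1\sqrt L$ instructions, where $C$ does not depend on $c_1$. Take $J=N_1+\lceil2c_1\sqrt L\rceil$. Instructions are $2$-Lipschitz under any completion, so the output error is at most

$$C\big(2^{N_1}+4\sqrt d+\nu\big)2^{-J}\leq e^{-c_1\sqrt L}.$$

The three phases have $N\leq Cc_1\sqrt L$ instructions in total. The tables have total size at most $3\cdot4^\nu\leq3c_1^2L$.

**Rescaling.** All thresholds and translations are bounded by $2^Q\leq2^N$. Each instruction thus maps a point of norm $s$ to a point of norm at most $2s+2^{N+1}$. Trajectories started in $\mathbb B$ therefore stay in $8^N\mathbb B$.

Let $\lambda=8^{-N}$. The final program multiplies each coordinate by $\lambda$, runs the three phases with thresholds, translations and table steps multiplied by $\lambda$, and divides each coordinate by $\lambda$. By homogeneity, its output is unchanged. During the first scaling, the norm of the state is at most that of the input. During the last, it is at most that of the output. Regular trajectories hence stay in $2\mathbb B$.

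Finally, $\lambda M\leq1$ for every table, and there are $O(N)$ instructions. For $c_1$ small, the assumptions of Proposition 4 hold. ∎

### A.6 Proof of Theorem 1

**Combining the three groups.** In Proposition 3, choose $A$ so that $\mathbb P(E)\geq1-\delta/2$ and $\Xi$ is $e^{c_1\sqrt L/4}$-Lipschitz on $E$. Set $R_0=C_rA^{2r+2}+2\sqrt d$.

Condition on the outer layers, and assume that $E$ holds. Pick $p_0,p_1\in\mathbb B$ with $\Xi(p_0)=e_1$ and $\Xi(p_1)=-e_1$. Fix any parameters in (2), which may depend on the outer layers. The middle layers are independent of these choices, so Propositions 4 and 5 apply to them. Their biases satisfy

$$L^q\|\Delta^qb_k\|\leq C2^qL^{q+1}\rho\leq1\qquad(q\leq r).$$

Thus, with conditional probability $1-o(1)$, for all $f_1,\dots,f_\nu$ there is $b\in\mathcal B(r,R_0)$ such that

$$\big\|F_b(x)-(-1)^{f(\Psi(x))}e_1\big\|\leq e^{-c_1\sqrt L/2}\quad\text{whenever }x\in\mathbb B\text{ and }\Psi(x)\text{ is regular}. \tag{10}$$

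**Random hashing.** Draw the parameters in (2) independently and uniformly. A given point is irregular with probability at most $\nu L^{-2}$.

If $\|z-z'\|\geq e^{-2\Lambda}$, some coordinate of $z-z'$ has absolute value at least $e^{-2\Lambda}/\sqrt d$. Conditioning on the other entries of $a$ gives

$$\mathbb P\big(|t(z)-t(z')|<e^{-3\Lambda}\big)\leq2\sqrt d\,e^{-\Lambda}. \tag{11}$$

If $a$ is such that $|t(z)-t(z')|\geq e^{-3\Lambda}$, then $\theta_l|t(z)-t(z')|$ is uniform on an interval of length at least $e^\Lambda\geq8^l$. A collision requires this number to be within $1$ of $8^l\mathbb Z$. Hence, for such $a$,

$$\mathbb P\big(h_l(z)=h_l(z')\mid a\big)\leq4\cdot8^{-l}. \tag{12}$$

**Lower bound.** Let $N=8^\nu\geq cL^{3/2}$. By claim 3 of Proposition 3,

$$\mathbb E\big[1_E\;\mu^{\otimes2}\{\|\Psi(x)-\Psi(x')\|<e^{-2\Lambda}\}\big]\leq O(e^{-\gamma\Lambda})+e^{-L^{1/3}}.$$

After removing from $E$ an event of probability $o(1)$, this $\mu^{\otimes2}$-measure is at most $L^{-2}$. By (11) and (12), the $\mu^{\otimes2}$-measure of the pairs that collide under $h_\nu\circ\Psi$ then has expectation at most $5/N$ over the hash parameters.

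For $0\leq k<N$, let $\mathcal C_k$ be the set of $x\in\mathbb B$ such that $\Psi(x)$ is regular and $h_\nu(\Psi(x))=k$, and let $q_k=\mu(\mathcal C_k)$. By Markov's inequality, we can fix hash parameters for which

$$\sum_kq_k\geq\frac12,\qquad\sum_kq_k^2\leq\frac{10}N.$$

The cells with $q_k\leq40/N$ then have total mass at least $1/4$. From now on we work on the event (10) for these parameters. This event does not depend on $n$.

Write $y_i=\xi_ie_1$. In the noisy problem, $\mathscr R(b)=1/2$ for all $b$, so

$$\mathrm{Gap}_n=\frac1{2n}\,\mathbb E\max_b\sum_i\xi_i\,\mathrm{clip}(F_b(x_i)_1).$$

Let $Z_k=\sum_i\xi_i1_{\{x_i\in\mathcal C_k\}}$. Take $f_l=0$ for $l<\nu$ and $f_\nu(k)=1_{\{Z_k<0\}}$, and use the corresponding $b$ from (10). The clipped output equals exactly $(-1)^{f_\nu(k)}$ on $\mathcal C_k$, so the points in the cells contribute $\sum_k|Z_k|$. Given the inputs, $b$ is independent of the labels of the other points. Those points thus contribute zero in expectation.

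We have $\mathbb EZ_k^2=nq_k$ and $\mathbb EZ_k^4\leq nq_k+3n^2q_k^2$. Hölder's inequality gives $\mathbb E|Z_k|\geq nq_k/\sqrt{1+3nq_k}$. Summing over the cells with $q_k\leq40/N$,

$$\mathrm{Gap}_n\geq\frac1{8\sqrt{1+120n/N}}\geq c\min\Big(1,\frac{L^{3/4}}{\sqrt n}\Big).$$

**Upper bound.** With probability $1-o(1)$, $\frac1L\sum_k\|W_k\|\leq2\sqrt d\leq R$. The upper bound then follows from Proposition 2 and from $\mathrm{Gap}_n\leq1$. The total failure probability is at most $\delta/2+o(1)\leq\delta$. ∎

### A.7 Proof of Theorem 2

We keep the notation of Section A.6, and choose $c$ so that $n\leq8^\nu/128$. By claim 3 of Proposition 3 and a union bound, the points $z_i=\Psi(x_i)$ are $e^{-2\Lambda}$-separated on $E$, outside an event of probability $o(1)$. By (11), we can fix $a$ so that the numbers $t(z_i)$ are $e^{-3\Lambda}$-separated.

Set $I_\nu=\{1,\dots,n\}$. For $l=\nu,\dots,1$, let $I_{l-1}$ be the set of $i\in I_l$ such that $h_l(z_i)=h_l(z_{i'})$ for some other $i'\in I_l$. We choose $(\theta_l,\varphi_l)$ successively so that $|I_l|\leq8^l/128$ for all $l$.

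Suppose that this bound holds at level $l$. By (12),

$$\mathbb E|I_{l-1}|\leq4\cdot8^{-l}|I_l|^2\leq|I_l|/32.$$

Hence $|I_{l-1}|\leq|I_l|/8$ with probability at least $3/4$. The regularity condition at level $l$ holds for all $n$ points with probability at least $1-nL^{-2}>1/4$. We fix a pair $(\theta_l,\varphi_l)$ with both properties. In the end $I_0$ is empty and every $z_i$ is regular. None of these choices involves the labels.

Given the labels, define $f_1,\dots,f_\nu$ in this order. For $i\in I_l\setminus I_{l-1}$, choose $f_l(h_l(z_i))$ so that

$$(-1)^{\sum_{l'\leq l}f_{l'}(h_{l'}(z_i))}e_1=y_i.$$

These addresses are distinct, so the choices are compatible. Set $f_l=0$ elsewhere.

If $i\in I_l\setminus I_{l-1}$ and $l'>l$, then $i\in I_{l'-1}$. The address $h_{l'}(z_i)$ is thus shared within $I_{l'}$, so $f_{l'}$ vanishes there. It follows that $(-1)^{f(z_i)}e_1=y_i$ for every $i$, and (10) gives the interpolation claim.

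Finally, the biases of the outer layers do not depend on the labels, and those of the middle layers have norm at most $CL\rho$. Since $\log2>1/2$, we have $2CL\rho\leq e^{-(\log L)^2/2}$ for $L$ large, which proves the last claim. ∎
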